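# NECESSARY AND SUFFICIENT CONDITIONS ON A LINEAR OPERATOR IN A COMPLEX HILBERT SPACE FOR CONVERGENCE OF THE RELAXED HYBRID STEEPEST-DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a bounded linear operator on a complex Hilbert space, not necessarily nonexpansive. We determine when the relaxed hybrid steepest-descent method solves every strongly monotone Lipschitzian variational inequality over $\mathrm{Fix}(T)$. It does so for all step sizes $\lambda_n$ of Xu–Kim type and all relaxation parameters $\alpha_n\to0$ if and only if
$$\inf_{L\ge1}\ \sup_{m\ge0,\ |\zeta|=1}\Big\|\frac1L\sum_{j=m}^{m+L-1}\zeta^jT^j\Big\|\le1 .$$
If $T$ is power-bounded, it does so for all step sizes of Lions type and all $\alpha_n$ with $\alpha_n/\lambda_n\to a<\infty$ if and only if
$$\limsup_{w\to\zeta,\ |w|<1}(1-|w|)\|(I-wT)^{-1}\|\le1+a(1-\operatorname{Re}\zeta)\qquad(|\zeta|=1).$$
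When a criterion fails, some linear variational inequality has unbounded iterates. Thus the two classes of step sizes admit different operators, and for the second class a vanishing relaxation strictly enlarges the set of admissible operators. We apply the results to the preconditioned computation of generalized pseudoinverses.

*Mathematics Subject Classification*: 47J20, 47H09, 47A35, 47A10.

*Key words and phrases*: Relaxed hybrid steepest-descent method, strong convergence, power-bounded operators, moving averages, Kreiss condition, generalized pseudoinverse.

## 1. Introduction

Let $H$ be a Hilbert space and let $F:H\to H$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian on $H$, that is,
$$\operatorname{Re}\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|Fx-Fy\|\le\kappa\|x-y\|\qquad\forall x,y\in H,$$
where $\eta,\kappa>0$. Every nonempty closed convex set $C$ contains exactly one solution $u^*$ of
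$$\mathrm{VI}(F,C)\qquad\operatorname{Re}\langle F(u^*),v-u^*\rangle\ge0\quad\forall v\in C.$$
When $C=\mathrm{Fix}(T)$, Yamada's hybrid steepest-descent method [1] approximates $u^*$ without projecting onto $C$. Zeng, Ansari and Wu [2] studied the following relaxed version, in which we have shifted the index of $\lambda_n$ by one.

**Algorithm (I).** Given $\{\alpha_n\}\subset[0,1)$, $\{\lambda_n\}\subset(0,1)$, $\mu\in(0,2\eta/\kappa^2)$ and $u_0\in H$, put
$$u_{n+1}=\alpha_nu_n+(1-\alpha_n)[Tu_n-\lambda_n\mu F(Tu_n)],\qquad n\ge0.\tag{1}$$

The usual control conditions are:

**(L1)** $\lambda_n\to0$;

**(L2)** $\sum_n\lambda_n=\infty$;

**(L3)** $(\lambda_n-\lambda_{n+1})/\lambda_{n+1}^2\to0$;

**(L3)′** $\lambda_n/\lambda_{n+1}\to1$;

**(L4)** $\sum_n|\lambda_n-\lambda_{n+1}|<\infty$.

Condition (L3) goes back to Lions [3]. Under (L1) it means that $1/\lambda_{n+1}-1/\lambda_n\to0$, and it implies (L3)′. For nonexpansive $T$ and $\alpha_n=0$, Yamada proved convergence under (L1)–(L3), and Xu and Kim [4] weakened (L3) to (L3)′. Both results are contained in the next theorem.

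**Theorem 1.1.** (See [2, Theorem 3.1].) *Let $T$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. If $\{\alpha_n\}$ satisfies (L1), (L4) and $\{\lambda_n\}$ satisfies (L1), (L2), (L3)′, then (1) converges in norm to the solution of $\mathrm{VI}(F,\mathrm{Fix}(T))$.*

We ask how far the hypothesis on $T$ can be weakened, and whether the vanishing parameter $\alpha_n$ helps to weaken it.

The method has been extended to certain quasi-nonexpansive mappings [5] and to demicontractive mappings [6]. For linear operators these extensions lead back to the nonexpansive case. A linear quasi-nonexpansive operator has norm at most one, and a linear demicontractive operator acquires this property after a fixed relaxation. Schemes for asymptotically nonexpansive mappings, following Schu [7], usually apply $T^n$ at step $n$ and so are different algorithms. Convergence of Mann-type iterations of matrices is studied in [8, 9], without the term $F$. We know of no earlier necessary and sufficient condition on $T$ for (1).

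In this paper we answer both questions for bounded linear $T$ on a complex Hilbert space. The operator $F$ remains nonlinear. Put
$$\mathcal M_{m,L}(\zeta)=\frac1L\sum_{j=m}^{m+L-1}\zeta^jT^j,\qquad\omega_L=\sup_{m\ge0,\,|\zeta|=1}\|\mathcal M_{m,L}(\zeta)\|,\qquad\omega(T)=\inf_{L\ge1}\omega_L.$$
If $T$ is power-bounded, put also
$$E(w)=(1-|w|)(I-wT)^{-1}\quad(|w|<1),\qquad K_T(\zeta)=\limsup_{w\to\zeta,\ |w|<1}\|E(w)\|\quad(|\zeta|=1).$$

Theorem 3.1 shows that the conclusion of Theorem 1.1 holds for all admissible data exactly when $\omega(T)\le1$. This class contains every operator of numerical radius at most one. It also contains operators that are nonexpansive in no equivalent Hilbert norm.

Theorem 3.2 concerns power-bounded $T$, condition (L3), and $\alpha_n/\lambda_n\to a<\infty$. The exact criterion is then $K_T(\zeta)\le1+a(1-\operatorname{Re}\zeta)$. Hence relaxation weakens the requirement at every point of the circle except $\zeta=1$. Even for $a=0$ the two criteria differ, so the passage from (L3) to (L3)′ loses some operators. A planar example shows that the linearity of $T$ cannot simply be omitted.

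Several ideas come from elsewhere. Boundedness of the means $\mathcal M_{0,L}(\zeta)$ is the uniform Kreiss condition of [10]; see also [11]. Uniformity in $m$ is the idea behind Lorentz's almost convergence [12]. Our sufficiency proofs are small-gain arguments in the sense of Zames [13], and are related to Suzuki's reduction of viscosity methods to Halpern's method [14]. The use of a large resolvent to construct a destabilizing perturbation comes from the theory of stability radii [15]. The additional difficulties here are that $\lambda_n$ may vary greatly over $1/\lambda_n$ steps, and that one fixed $F$ must cause instability at infinitely many scales.

## 2. Preliminaries

Unless stated otherwise, $H$ is complex and $T$ is bounded and complex-linear. For power-bounded $T$ we write $M=\sup_{n\ge0}\|T^n\|$, so that $\|E(w)\|\le M$.

**Lemma 2.1.** (See [1].) *If $0<\mu<2\eta/\kappa^2$, then $I-\mu F$ is Lipschitzian with constant $q=\sqrt{1-\mu(2\eta-\mu\kappa^2)}<1$.*

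**Lemma 2.2.** *Let $S$ be power-bounded. Its Cesàro means converge strongly to the projection $P_S$ onto $\mathrm{Fix}(S)$ along $\overline{\operatorname{ran}}(I-S)$, and $P_{S^*}=P_S^*$. Moreover,*
$$(1-|w|)\big[(I-wS)^{-1}-(1-w)^{-1}P_S\big]\to0\quad\text{strongly as }w\to1,\ |w|<1.\tag{2}$$

*Proof.* The first assertion is the mean ergodic theorem [16, Chapter 2]. The operators in (2) are uniformly bounded and vanish on $\mathrm{Fix}(S)$. They tend to zero on $\operatorname{ran}(I-S)$ because
$$(I-wS)^{-1}(I-S)=I-(1-w)(I-wS)^{-1}S.\qquad\blacksquare$$

In particular $\|P_{\zeta T}\|\le K_T(\zeta)$. Also $\|P_T\|\le\omega(T)$, since a Cesàro mean of length $NL$ is an average of the operators $\mathcal M_{jL,L}(1)$. Recall that a projection of norm at most one is orthogonal.

For the next lemma put
$$\gamma_n=(1-\alpha_n)\lambda_n,\qquad B_n=\alpha_nI+(1-\alpha_n)(1-\lambda_n)T,\qquad\Phi_{n,k}=B_{n-1}\cdots B_k,$$
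with $\Phi_{n,n}=I$. The operator $\Phi_{n,k}$ is $\prod_{j=k}^{n-1}(1-\gamma_j)$ times a convex combination of powers of $T$. For a sequence $g=\{g_n\}$ in $H$ define
$$(\sigma g)_n=g_{n+1},\qquad(\Gamma g)_n=\sum_{k<n}\gamma_k\Phi_{n,k+1}g_k,$$
and let $p_{n,k}=\gamma_k\prod_{j=k+1}^{n-1}(1-\gamma_j)$.

**Lemma 2.3.** *Let $T$ be power-bounded, let $\alpha_n\to0$, and let $\{\lambda_n\}$ satisfy (L1), (L2), (L3)′. Let $X_n\ge1$ be nondecreasing with $X_{n+1}=O(X_n)$.*

(i) *For $c_k\ge0$ we have $\limsup_nX_n^{-1}\sum_{k<n}p_{n,k}c_k\le\limsup_kc_k/X_k$.*

(ii) *If $g_n=O(X_n)$, then $(\Gamma\sigma^ig)_n=T^i(\Gamma g)_n+o(X_n)$ for each fixed $i\ge0$.*

(iii) *If $\|P_T\|\le1$ and $v\perp\mathrm{Fix}(T)$, then the constant sequence $v$ satisfies $(\Gamma v)_n\to0$.*

*Proof.* Part (i) holds because $\sum_kp_{n,k}\le1$ and $p_{n,k}\to0$ for fixed $k$.

It suffices to prove (ii) for $i=1$. We have
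$$(\Gamma\sigma g)_n=\sum_{k=1}^{n-1}\gamma_k\Phi_{n,k+1}\frac{\gamma_{k-1}}{\gamma_k}B_kg_k+\gamma_{n-1}g_n.$$
Since $(\gamma_{k-1}/\gamma_k)B_k\to T$ in norm and $\|\gamma_k\Phi_{n,k+1}\|\le Mp_{n,k}$, the assertion follows from (i).

Applying (ii) to constant sequences with $X_n=1$ gives $(\Gamma v)_n\to0$ for $v\in\operatorname{ran}(I-T)$. This extends to the closure, which is $\mathrm{Fix}(T)^\perp$ when $P_T$ is orthogonal. ∎

**Lemma 2.4.** (i) *Let $\|b-h\|<\|b\|$, $\eta=\operatorname{Re}\langle h,b\rangle/\|b\|^2$ and $\kappa=\|h\|/\|b\|$. Then $\kappa^2<2\eta$. There is a skew-adjoint $D$ with range in $\operatorname{span}\{b,h\}$ such that $F=\eta I+D$ satisfies $Fb=h$ and $\|F\|=\kappa$.*

(ii) *Let $b_k,h_k\to0$ weakly, $\|b_k\|\to1$ and $\limsup\|b_k-h_k\|<1$. There is a linear, $\eta$-strongly monotone, $\kappa$-Lipschitzian $F$ with $\kappa^2<2\eta$ such that $Fb_k=h_k$ for infinitely many $k$.*

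*Proof.* (i) Normalize $\|b\|=1$. Then $1-2\eta+\kappa^2=\|b-h\|^2<1$. Put $d=h-\eta b$, and take $D=0$ if $d=0$. Otherwise the unit vectors $b$ and $-id/\|d\|$ have a real inner product. Hence a self-adjoint unitary $U$ on $\operatorname{span}\{b,h\}$ maps the first to the second. Put $D=i\|d\|U$ on this span and $D=0$ on its orthogonal complement. Then $Db=d$ and $\|F\|^2=\eta^2+\|d\|^2=\kappa^2$.

(ii) We may assume that $\operatorname{Re}\langle h_k,b_k\rangle\to\eta_0$ and $\|h_k\|\to\kappa_0$. Then $\kappa_0^2<2\eta_0$ and $\eta_0\le\kappa_0$. Fix a small $\varepsilon>0$. Discard finitely many terms so that these two sequences and $\|b_k\|$ are within $\varepsilon$ of their limits.

By weak convergence we can choose a subsequence and vectors $b_k',h_k'$ within $\varepsilon2^{-k}$ of $b_k,h_k$ such that the spaces $V_k=\operatorname{span}\{b_k',h_k'\}$ are mutually orthogonal. Define $F_0$ on $V_k$ by (i), and as $\eta_0I$ on the orthogonal complement of all the $V_k$. Its constants are $\eta_0-O(\varepsilon)$ and $\kappa_0+O(\varepsilon)$.

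Define $Xb_k'=b_k-b_k'$ and $Yb_k'=h_k-h_k'$, with $X=Y=0$ on the orthogonal complement of all the $b_k'$. Both operators have norm $O(\varepsilon)$. For small $\varepsilon$, the operator $F=(F_0+Y)(I+X)^{-1}$ has the required properties. ∎

If $F$ is linear and $\alpha_n=a\lambda_n$ with $a\ge0$, then (1) reads $u_{n+1}=G(\lambda_n)u_n$, where
$$G(t)=atI+(1-at)(I-t\mu F)T.\tag{3}$$
For a finite string $s=(t_0,\dots,t_{m-1})$ put $G(s)=G(t_{m-1})\cdots G(t_0)$. The next lemma joins unstable strings into one sequence. It requires no invertibility and is valid in real spaces as well.

**Lemma 2.5.** *Suppose that for each $\delta>0$ there are $t\in(0,\delta)$, $\tau\ge0$ and a set $\mathcal S$ of strings such that:*

(a) *each string in $\mathcal S$ begins with $t$, has entries in $(0,\delta)$, and has quotients of consecutive entries within $\delta$ of $1$;*

(b) *$\sup_{s\in\mathcal S}\|G(s)G(\tau)^n\|=\infty$ for every $n$.*

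*Then there is $\{\lambda_n\}\subset(0,1/(1+a))$ satisfying (L1), (L2), (L3)′ such that the iterates $u_{n+1}=G(\lambda_n)u_n$ are unbounded for all $u_0$ in a dense $G_\delta$ set.*

*The hypothesis holds if $G(t)$ fails to be power-bounded for arbitrarily small $t>0$. In that case (L3) and (L4) can also be satisfied.*

*Proof.* We construct a reference sequence $\{\ell_j\}$ and write $I_j=\{t>0:|1/t-1/\ell_j|\le2^{-j}\}$. At stage $k$ we have $\ell_0,\dots,\ell_{n_k-1}$ and a closed box $Q_k\subset\prod_{j<n_k}I_j$, with nonempty interior, on which $\|G(\cdot)\|>k$. Stage $0$ consists of the empty string.

Choose $\delta<1/(k+2+a)$ smaller than all entries already chosen, and take the corresponding $t,\tau,\mathcal S$. Extend the reference sequence monotonically down to $t$, with successive reciprocals differing by at most $\delta$. At stage $0$, simply start with $t$. Then append at least $1/t$ copies of $t$. Let $n$ be the resulting length.

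Take a product grid of $3^n$ points in the interior of $Q_k\times\prod_{n_k\le j<n}I_j$. The map $z\mapsto G(z)$ is a polynomial of degree at most two in each of its $n$ variables. By Lagrange interpolation, $G(\tau)^n$ is a linear combination of its values on the grid. By (b), some grid point $z$ and some $s\in\mathcal S$ satisfy $\|G(s)G(z)\|>k+1$. Append $s$ to the reference sequence, and let $Q_{k+1}$ be a sufficiently small box around $(z,s)$.

By compactness there is a sequence $\{\lambda_j\}$ whose initial segments lie in all these boxes. The reference sequence satisfies (L1), (L2), (L3)′, and so does $\{\lambda_j\}$, because $\lambda_j\in I_j$. The products $G(\lambda_n)\cdots G(\lambda_0)$ are unbounded, and the Banach–Steinhaus theorem gives the first assertion.

For the second, take $\tau=t$ and constant strings. Then $\{\ell_j\}$ is nonincreasing and $1/\ell_{j+1}-1/\ell_j\to0$. Hence $\{\lambda_j\}$ satisfies (L3) and (L4). ∎

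## 3. Relaxed Hybrid Steepest-descent Algorithms with a Linear Operator

Throughout this section $u^*$ solves $\mathrm{VI}(F,\mathrm{Fix}(T))$. We first record an error formula. Suppose that $T$ is power-bounded, $\|P_T\|\le1$, and the parameters are as in Lemma 2.3. Put
$$e_n=u_n-u^*,\qquad g_n=(I-\mu F)(Tu_n)-(I-\mu F)(u^*),\qquad v=-\mu F(u^*).$$
Since $\mathrm{Fix}(T)$ is a subspace, $v\perp\mathrm{Fix}(T)$. By (1) and Lemma 2.1,
$$e_{n+1}=B_ne_n+\gamma_n(g_n+v),\qquad\|g_n\|\le q\|Te_n\|.\tag{4}$$
Consequently
$$\|e_{n+1}-Te_n\|=o(1)(1+\|e_n\|),\tag{5}$$
and Lemma 2.3(iii) gives
$$e_n=(\Gamma g)_n+d_n,\qquad d_n=\Phi_{n,0}e_0+(\Gamma v)_n\to0.\tag{6}$$

The following lemma is used in both necessity proofs.

**Lemma 3.1.** *Let $T$ be power-bounded and $a\ge0$. Suppose that $K_T(\zeta)>c:=1+a(1-\operatorname{Re}\zeta)$ for some $|\zeta|=1$. Then there is a linear $F$ with $\kappa^2<2\eta$ such that, for $\mu=1$ and arbitrarily small $t>0$, the operator (3) has an eigenvalue of modulus greater than one.*

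*Proof.* Put $S=\zeta T$ and $P=P_S$.

**Case 1.** $\|P\|>c$. Choose $c'>c$ and vectors $x,b$ with $Px=c'b$ and $\|x\|<\|b\|=1$. Lemma 2.4(i) gives $F=\eta I+D$ with $Fb=b-x$. Put
$$\psi(s)=s+\eta+a(1-\zeta),\qquad s_0=c'-1-a(1-\zeta).$$
Then $\operatorname{Re}s_0=c'-c>0$ and $PDb=-\psi(s_0)b\ne0$. Taking determinants on the finite-dimensional space $\operatorname{ran}D$, define
$$\Delta(s)=\det\big(I+DP/\psi(s)\big),\qquad\operatorname{Re}s>0.$$
This function vanishes at $s_0$, as the vector $Db$ shows. It is not identically zero, since it tends to $1$ at infinity.

Now write
$$(1+ts)I-\zeta G(t)=N_t(s)+t(1-at)DS,\qquad N_t(s)=(1+ts-a\zeta t)(I-wS),$$
where
$$w=\frac{(1-at)(1-t\eta)}{1+ts-a\zeta t}=1-t\psi(s)+O(t^2).$$
For $s$ near $s_0$ and small $t$, the number $1-|w|$ is at least a positive constant times $t$. By (2), $tSN_t(s)^{-1}\to P/\psi(s)$ strongly as $t\to0$, uniformly for such $s$. Hence
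$$\det\big(I+t(1-at)DSN_t(s)^{-1}\big)\to\Delta(s)$$
uniformly near $s_0$. By Hurwitz's theorem the left side has a zero $s_t\to s_0$. Then $1+ts_t$ is an eigenvalue of $\zeta G(t)$, and its real part exceeds one.

**Case 2.** $\|P\|\le c$. Write $K=K_T(\zeta)$. Choose $r_k\uparrow1$, unimodular $\zeta_k\to\zeta$ and unit vectors $x_k$ such that $\|E_kx_k\|\to K$, where $E_k=E(r_k\zeta_k)$. We may assume that $x_k\to x$ weakly.

By (2), $E_kx=\sigma_kPx+o(1)$ with scalars $|\sigma_k|\le1$. By (2) for $S^*$, each sequence $\{E_k^*y\}$ is relatively compact, so $E_k(x_k-x)\to0$ weakly. Therefore
$$\liminf\|E_k(x_k-x)\|^2\ge K^2-c^2\|x\|^2>0,\qquad\|x_k-x\|^2\to1-\|x\|^2.$$
Rescaling $x_k-x$, we obtain weakly null sequences $\xi_k$ and $z_k=E_k\xi_k$ with $\|z_k\|=1$ and $\limsup\|\xi_k\|\le1/K$.

Put $b_k=\zeta_kTz_k$. Then
$$z_k=r_kb_k+(1-r_k)\xi_k,$$
so $b_k-z_k\to0$. Fix $c'\in(c,K)$. Lemma 2.4(ii) gives $F$ with $Fb_k=b_k-c'\xi_k$ along a subsequence. Define $t_k\to0$ by $c't_k/(1-t_k)=(1-r_k)/r_k$. Then
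$$(I-t_kF)b_k=(1-t_k)b_k+c't_k\xi_k=(1+(c'-1)t_k)z_k.$$
Thus $z_k$ is an eigenvector of $\zeta_kG(t_k)$ with eigenvalue $a\zeta_kt_k+(1-at_k)(1+(c'-1)t_k)$. Its real part is $1+(c'-c+o(1))t_k$, which exceeds one for large $k$. ∎

We can now characterize the linear operators for which the conclusion of Theorem 1.1 holds.

**Theorem 3.1.** *For a bounded linear operator $T$ on a complex Hilbert space, the following are equivalent.*

(a) *$\omega(T)\le1$.*

(b) *Algorithm (I) converges in norm to $u^*$ for every strongly monotone Lipschitzian $F$, every $\mu\in(0,2\eta/\kappa^2)$, every $u_0$, every $\alpha_n\to0$, and every $\{\lambda_n\}$ satisfying (L1), (L2), (L3)′.*

(c) *The iterates are bounded for all the data in (b) with $F$ linear and $\alpha_n\equiv0$.*

*Proof.* Clearly (b) implies (c). Steps 1 and 2 derive (b) from (a), and Steps 3–6 derive (a) from (c).

**Step 1.** *An averaged error formula.* Assume (a) and choose $L$ with $q\omega_L<1$. Since $T^m/L$ is a Fourier coefficient of $\mathcal M_{m,L}$, the operator $T$ is power-bounded. Also $\|P_T\|\le1$, so (4)–(6) apply.

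Put $X_n=\max\{1,\|e_0\|,\dots,\|e_n\|\}$. By (4), $X_{n+1}=O(X_n)$ and $g_n=O(X_n)$. By (5),
$$e_{n+i}=T^ie_n+o(X_n)\quad\text{for each fixed }i.\tag{7}$$
Define $\bar g_k=L^{-1}\sum_{j=0}^{L-1}T^jg_{k+L-1-j}$. Lemma 2.3(ii) gives $(\Gamma\sigma^i\bar g)_n=T^{i+L-1}(\Gamma g)_n+o(X_n)$. With (6) and (7) this yields
$$e_{n+L-1+i}=\sum_{k<n}\gamma_k\Phi_{n,k+1}\bar g_{k+i}+o(X_n).\tag{8}$$

**Step 2.** *$e_n\to0$.* For $R\ge1$ put
$$D_R=\limsup_{n\to\infty}X_n^{-2}\sum_{i=0}^{R-1}\|e_{n+i}\|^2.$$
By (7), $D_R\le M^2R$. By Plancherel's theorem, convolution with $(T^{m+j}/L)_{0\le j<L}$ has norm at most $\omega_L$ on $\ell^2(\mathbb Z;H)$. Hence, for all $m$ and $k$,
$$\Big(\sum_{i=0}^{R-1}\|T^m\bar g_{k+i}\|^2\Big)^{1/2}\le\omega_Lc_k,\qquad c_k=\Big(\sum_{i=0}^{R+L-2}\|g_{k+i}\|^2\Big)^{1/2}.$$
The same bound holds with any convex combination of powers in place of $T^m$. By (8) and Minkowski's inequality,
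$$\Big(\sum_{i=0}^{R-1}\|e_{n+L-1+i}\|^2\Big)^{1/2}\le\omega_L\sum_{k<n}p_{n,k}c_k+o(X_n).$$
By (4) and (5), $\|g_{k+i}\|\le q\|e_{k+i+1}\|+o(X_k)$, so $\limsup c_k/X_k\le qD_{R+L}^{1/2}$. Since $X_n\le X_{n+L-1}$, Lemma 2.3(i) gives
$$D_R\le(q\omega_L)^2D_{R+L}.$$
Therefore $D_1\le(q\omega_L)^{2j}M^2(1+jL)$ for every $j$, and $D_1=0$.

If $X_n$ were unbounded, then $\|e_n\|=X_n$ would hold infinitely often, contradicting $D_1=0$. Thus $X_n$ is bounded and $e_n\to0$.

**Step 3.** *Under (c), $T$ is power-bounded.* In the rest of the proof $a=0$. For $t,r\in(0,1)$ consider the strings
$$s(t,r,m)=\big(tr^{\min(j,m-j)}\big)_{0\le j<m}.$$
If $t$ is small and $r$ is close to $1$, these strings and their repetitions satisfy Lemma 2.5(a).

For $F=I$ and $\mu=1$, the operator $G(s(t,r,m))$ is $T^m$ times a number at least $\prod_{j\ge0}(1-tr^j)^2>0$. If $T$ were not power-bounded, Lemma 2.5 with $\tau=0$ would contradict (c).

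**Step 4.** *$K_T\le1$.* Otherwise Lemmas 3.1 and 2.5 contradict (c). In particular every $P_{\zeta T}$ is orthogonal.

**Step 5.** *For each $\varepsilon>0$ there is $\delta>0$ such that*
$$\|x\|\le1,\quad|\zeta|=1,\quad\|x-\zeta Tx\|\le\delta\quad\Longrightarrow\quad\sup_m\|T^mx\|\le1+\varepsilon.\tag{9}$$

Suppose not. We shall construct $F$ so that a group of small steps rotates $T^mx$ back to the direction of $x$ with little loss of length.

By compactness of the circle, there are $S=\zeta T$, vectors $\|x_k\|\le1$ and integers $m_k$ with $(I-S)x_k\to0$ and $\|S^{m_k}x_k\|\ge1+\varepsilon$. The projection $P=P_S$ is orthogonal, so replacing $x_k$ by $(I-P)x_k$ does not change $\|S^{m_k}x_k\|^2-\|x_k\|^2$. The new vectors have norm at least $\sqrt{2\varepsilon}/M$. After normalizing and passing to a subsequence, we may assume that
$$x_k\in\ker P,\qquad\|x_k\|=1,\qquad(I-S)x_k\to0,\qquad\|S^{m_k}x_k\|\to\beta>1.$$
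Necessarily $m_k\to\infty$. Choose $|\chi_k|=1$ with $\langle\chi_kS^{m_k}x_k,x_k\rangle\ge0$. We may assume that these numbers tend to $\beta\cos\varphi$, where $\varphi\in[0,\pi/2]$.

If $\varphi=0$, then $\|S^{pm_k}x_k\|\to\beta^p$ for every $p$, contradicting Step 3. Hence $\varphi>0$ and
$$\chi_kS^{m_k}x_k=\beta(\cos\varphi\,x_k+\sin\varphi\,x_k')+o(1),\tag{10}$$
where $x_k'\in\ker P$ is a unit vector orthogonal to $x_k$ and $(I-S)x_k'\to0$.

Weak cluster points of $x_k$ and $x_k'$ lie in $\mathrm{Fix}(S)\cap\ker P=\{0\}$. Passing to a subsequence and changing the vectors by $o(1)$, we may therefore assume that $x_1,x_1',x_2,x_2',\dots$ is orthonormal. Relation (10) persists by power-boundedness.

Define a skew-adjoint operator $J$ by $Jx_k=x_k'$, $Jx_k'=-x_k$, and $J=0$ on the orthogonal complement of these vectors. Choose $\eta>0$ with $\beta e^{-\eta\varphi}>1$. Put $F=\eta I+J$ and fix an admissible $\mu$. For $z\in\mathbb C$ write $[z]_k=(\operatorname{Re}z)x_k+(\operatorname{Im}z)x_k'$. Then
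$$(I-t\mu F)[z]_k=[(1-t\mu(\eta+i))z]_k,\qquad S[z]_k=[z]_k+o(1).\tag{11}$$

Let
$$Z_+=\prod_{j\ge0}\big(1-tr^j\mu(\eta+i)\big),\qquad Z_-=\prod_{j\ge1}\big(1-tr^j\mu(\eta+i)\big).$$
If $t=y(1-r)/(2\mu)$, the sum of the principal logarithms of all these factors tends to $-y(\eta+i)$ as $r\to1$, uniformly for $y\in[0,\pi]$. By the intermediate value theorem, for $r$ close to $1$ we can choose $y$ near $\varphi$ so that
$$Z_+Z_-=\rho e^{-i\varphi},\qquad\beta\rho>1.$$
Here $t\to0$ as $r\to1$. Fix such a pair $(t,r)$ and put
$$s_k=s(t,r,m_k),\qquad W_k=\chi_k\zeta^{m_k}G(s_k),\qquad v_k=[1/Z_+]_k.$$
We claim that
$$W_kv_k-\beta\rho\,v_k\to0.\tag{12}$$

The operator $W_k$ is $\chi_k$ times the product of the factors $(I-t_j\mu F)S$, where $t_j$ runs through $s_k$. By expansion, any product of consecutive factors has norm at most $M\exp(M\mu\kappa\sum_jt_j)$. This bound is uniform in $k$ and remains valid if some $t_j$ are replaced by zero. Hence, for fixed $\ell$, replacing $t_j$ by zero whenever $\min(j,m_k-j)>\ell$ changes $W_k$ by $O(r^\ell)$, uniformly in $k$.

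Apply the modified product to $v_k$, allowing errors $O(r^\ell)+o(1)$ as $k\to\infty$. By (11), its first $\ell+1$ factors send $v_k$ to $x_k$. By (10) and $(I-S)x_k\to0$, the middle part $\chi_kS^{m_k-2\ell-1}$ sends $x_k$ to $[\beta e^{i\varphi}]_k$. The last $\ell$ factors send this to $[\beta e^{i\varphi}Z_-]_k=\beta\rho\,v_k$. Letting $k\to\infty$ and then $\ell\to\infty$ proves (12).

It follows that, for fixed $p$ and $n$,
$$\|G(s_k)^pT^nv_k\|/\|v_k\|\to(\beta\rho)^p.$$
Thus the repetitions of the strings $s_k$ satisfy Lemma 2.5 with $\tau=0$. This contradicts (c) and proves (9).

**Step 6.** *$\omega(T)\le1$.* Given $\varepsilon$, take $\delta$ from (9). We have
$$(I-\zeta T)E(r\zeta)=(1-r)\big(I-\zeta TE(r\zeta)\big).$$
By this identity, Step 4 and compactness, there is $r<1$ such that $\|E(r\zeta)\|\le1+\varepsilon$ and $\|(I-\zeta T)E(r\zeta)\|\le\delta$ for all $|\zeta|=1$. By (9), $\|T^jE(r\zeta)\|\le(1+\varepsilon)^2$ for all $j$ and $\zeta$.

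Since $I-E(r\zeta)=r(I-\zeta T)(I-r\zeta T)^{-1}$, telescoping gives
$$\|\mathcal M_{m,L}(\zeta)(I-E(r\zeta))\|\le\frac{2M^2}{L(1-r)}.\tag{13}$$
Hence $\omega_L\le(1+\varepsilon)^2+2M^2/(L(1-r))$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

The choice $\alpha_n\equiv0$ satisfies (L4), so imposing (L4) on $\{\alpha_n\}$, as in Theorem 1.1, does not change the criterion. We next fix the limiting ratio of the two parameters.

**Theorem 3.2.** *Let $T$ be a power-bounded linear operator on a complex Hilbert space, and let $a\in[0,\infty)$. The following are equivalent.*

(a) *$K_T(\zeta)\le1+a(1-\operatorname{Re}\zeta)$ for all $|\zeta|=1$.*

(b) *Algorithm (I) converges in norm to $u^*$ for every strongly monotone Lipschitzian $F$, every $\mu\in(0,2\eta/\kappa^2)$, every $u_0$, every $\{\lambda_n\}$ satisfying (L1)–(L3), and every $\{\alpha_n\}$ with $\alpha_n/\lambda_n\to a$.*

(c) *The iterates are bounded for all the data in (b) with $F$ linear and $\alpha_n=a\lambda_n$.*

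*Proof.* Clearly (b) implies (c), and (c) implies (a) by Lemmas 3.1 and 2.5. Assume (a). Then $\|P_T\|\le K_T(1)\le1$, so (4)–(6) apply. It remains to prove that $y_n=(\Gamma g)_n$ tends to zero.

**Step 1.** *A resolvent bound.* Put $B(t)=atI+(1-at)(1-t)T$. For small $t$ we have $\|B(t)^j\|\le M(1-t/2)^j$, whence
$$t\sum_{j\ge0}\|B(t)^j\|^2\le4M^2.\tag{14}$$
For $|z|=1$ write $zI-B(t)=(z-at)(I-wT)$. Uniformly in $z$,
$$w=\bar z+O(t),\qquad1-|w|=t\big(1+a(1-\operatorname{Re}z)\big)+O(t^2).$$
By (a) and compactness of the circle, the quantity $\Theta(t)=\sup_{|z|=1}t\|(zI-B(t))^{-1}\|$ satisfies
$$\limsup_{t\to0}\Theta(t)\le1.\tag{15}$$

**Step 2.** *Estimates on a time interval.* Fix $\Lambda\ge1$. For large $n_0$ put $t=\lambda_{n_0}$ and $n_1=n_0+\lceil\Lambda/t\rceil$. By (L3), $\lambda_n/t\to1$ and $\alpha_n/t\to a$ uniformly on $[n_0,n_1]$ as $n_0\to\infty$.

Since $y_{n+1}=B_ny_n+\gamma_ng_n$, relations (4)–(6) give on this interval
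$$y_{n+1}=B(t)y_n+th_n,\qquad\|h_n\|\le q\|y_{n+1}\|+\varepsilon(1+\|y_n\|),$$
where $\varepsilon\to0$ as $n_0\to\infty$. For $n_0\le m\le n_1$ put
$$Y^2=t\sum_{m<n\le n_1}\|y_n\|^2,\qquad Z^2=t\sum_{m\le n<n_1}\|h_n\|^2,\qquad\varepsilon'=\varepsilon\sqrt{\Lambda+1}.$$
Plancherel's theorem, (14) and the bound on $h_n$ give
$$Y\le2M\|y_m\|+\Theta(t)Z,\qquad Z\le(q+\varepsilon)Y+\varepsilon\|y_m\|+\varepsilon'.$$
The Cauchy–Schwarz inequality and (14) also give $\|y_n\|\le M\|y_m\|+2MZ$ for $m\le n\le n_1$.

By (15), $\Theta(t)\le2$ and $\Theta(t)(q+\varepsilon)\le(1+q)/2$ for large $n_0$. Hence
$$Y+\max_{m\le n\le n_1}\|y_n\|\le c_0(\|y_m\|+\varepsilon'),\tag{16}$$
where $c_0$ depends only on $M$ and $q$.

**Step 3.** *$y_n\to0$.* By (16) with $m=n_0$, some $m'\in(n_0,n_1]$ satisfies
$$\|y_{m'}\|\le c_0\Lambda^{-1/2}(\|y_{n_0}\|+\varepsilon').$$
Apply (16) again with $m=m'$. If $\Lambda\ge4c_0^4$, we obtain $\|y_{n_1}\|\le\frac12\|y_{n_0}\|+o(1)$. Repeating this on consecutive intervals shows that the values at their endpoints tend to zero. By (16), the whole sequence does. ∎

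**Remark 3.1.** The convergence statements extend by translation to affine mappings with a fixed point. They also hold in a real Hilbert space, with $\omega$ and $K_T$ computed for the complexification: extend $F$ by $F(x+iy)=Fx+iFy$. For a real operator $T$, our general necessity statements apply to $T\oplus T$; we do not claim them for $T$ itself.

**Corollary 3.1.** *A bounded linear operator $T$ on a complex Hilbert space satisfies Theorem 3.1(b) in each of the following cases:*

(i) *$\limsup_n\|T^n\|\le1$;*

(ii) *$|\langle Tx,x\rangle|\le\|x\|^2$ for all $x$;*

(iii) *$T=VSV^{-1}$, where $\|S\|\le1$, $S$ has no unimodular eigenvalue, $V$ is invertible and $V-I$ is compact.*

*Proof.* In case (i), $\omega(T)\le1$ is immediate.

In case (ii), $\|E(w)\|\le1$. Fix $|\zeta|=1$. By Berger's dilation theorem [17], there is a unitary $U$ on a larger space such that $\langle(\zeta T)^nx,y\rangle=2\langle U^nx,y\rangle$ for $n\ge1$ and $x,y\in H$. Put $E_U=(1-r)(I-rU)^{-1}$. For $x\in H$,
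$$\|E_U^*x\|^2=\|E_Ux\|^2=\frac{1-r}{1+r}\sum_{n\in\mathbb Z}r^{|n|}\langle U^nx,x\rangle=\frac{\operatorname{Re}\langle E(r\zeta)x,x\rangle}{1+r}\le\frac{\|x\|^2}{1+r}.$$
For $j\ge1$ we have $\langle(\zeta T)^jE(r\zeta)^2x,y\rangle=2\langle U^jE_Ux,E_U^*y\rangle$. Hence $\|T^jE(r\zeta)^2\|\le2/(1+r)$, and this also holds for $j=0$. By (13) and $I-E^2=(I-E)(I+E)$, we get $\omega(T)\le2/(1+r)$. Let $r\to1$.

In case (iii), let $\mathcal M_k$ be any moving averages of $\zeta_kS$ whose lengths tend to infinity, where $\zeta_k\to\zeta$. Then $\|\mathcal M_k(I-\zeta S)\|\to0$. By Lemma 2.2, $I-\zeta S$ and its adjoint have dense range. Thus $\mathcal M_k\to0$ and $\mathcal M_k^*\to0$ strongly. Compactness gives
$$V\mathcal M_kV^{-1}-\mathcal M_k=(V-I)\mathcal M_kV^{-1}+\mathcal M_k(V^{-1}-I)\to0$$
in norm. Since $\|\mathcal M_k\|\le1$, it follows that $\omega(T)\le1$. ∎

**Remark 3.2.** Theorem 3.1 cannot be reduced to Theorem 1.1 by a change of inner product. Foguel's operator [18] is a power-bounded operator $R_1$ of the form
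$$R_\varepsilon=\begin{pmatrix}S^*&\varepsilon X\\0&S\end{pmatrix},$$
where $S$ is the unilateral shift. It is not polynomially bounded [19]. Each $R_\varepsilon$ with $\varepsilon>0$ is similar to $R_1$, and $\sup_n\|R_\varepsilon^n\|\le1+O(\varepsilon)$.

Choose polynomials $p_k$ bounded by $1$ on the unit disc and numbers $r_k\in(0,1)$ with $\|p_k(r_kR_{1/k})\|>k$. Then $T=\bigoplus_kr_kR_{1/k}$ satisfies Corollary 3.1(i). By von Neumann's inequality, it is not similar to a nonexpansive operator.

**Example 3.1.** *Vanishing relaxation can be necessary.* Let $T=-P$, where $P$ is a projection on $\mathbb C^2$ with $\|P\|>1$. Since $(I-wT)^{-1}=I-P+P/(1+w)$, we have $K_T(-1)=\|P\|$ and $K_T=0$ elsewhere. Thus Theorem 3.2(b) holds exactly when
$$a\ge\frac{\|P\|-1}{2}.$$
In particular, the class of operators in Theorem 3.2 increases strictly with $a$.

The next example uses slowly varying weighted shifts, a familiar way of separating resolvent bounds from bounds on powers; compare [11, 20].

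**Example 3.2.** *Conditions (L3) and (L3)′ admit different operators.* Fix $\beta>1$. Let $U$ be the bilateral shift on $\ell^2(\mathbb Z)$, let $V_k$ be multiplication by $\nu_k(j)=\min\{\beta,(1+|j|)^{1/k}\}$, and put
$$T=\bigoplus_{k\ge1}V_kUV_k^{-1}.$$
Then $\|T^n\|\le\beta$. We show that $\omega(T)=\beta$ and $K_T\le1$. Consequently, with $\alpha_n=0$, the method always converges under (L1)–(L3), but it can be unbounded under (L1), (L2), (L3)′.

In the $k$th summand take $x=V_k\mathbf 1_{[0,k)}$, so that $\|x\|^2\le k^{1+2/k}$. For large $m$, the vector $\mathcal M_{m,L}(1)x$ has at least $k-L+1$ coordinates equal to $\beta$. Letting $k\to\infty$ gives $\omega_L=\beta$.

Now fix $\varepsilon>0$ and put $r=|w|$. The $k$th block of $E(w)$ is triangular, with entries of modulus $(1-r)r^{i-j}\nu_k(i)/\nu_k(j)$ for $i\ge j$. The entries with $\nu_k(i)\le(1+\varepsilon)\nu_k(j)$ form an operator of norm at most $1+\varepsilon$.

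For the remaining entries,
$$1+|j|<\beta^k,\qquad1+|j|<\delta_k(1+|i|),\qquad\text{where }\delta_k=(1+\varepsilon)^{-k}.$$
Their absolute column sums are at most $\beta$, and their absolute row sums are at most $2\beta^{k+1}(1-r)$. If $\delta_k\le1/2$, then $i-j\ge(1+|i|)/2$, so the row sums are also at most
$$2\beta\delta_k(1+|i|)(1-r)r^{(1+|i|)/2}\le2\beta\delta_k.$$
Thus the row sums tend to zero as $r\to1$, uniformly in $i$ and $k$. Schur's test gives $K_T\le1+\varepsilon$, and $\varepsilon$ is arbitrary.

**Example 3.3.** *Corollary 3.1(i) fails for nonlinear mappings, with Lipschitz constants in place of norms.* For $\varepsilon>0$ define on $\mathbb R^2$
$$T(x,y)=\big(x^+-\min\{(1+\varepsilon)x^-,\ \varepsilon|y|\},\ 0\big),\qquad x^\pm=\max\{\pm x,0\}.$$
This mapping is $(1+\varepsilon)$-Lipschitzian. For every $n\ge2$, $T^n$ is the metric projection onto $\mathrm{Fix}(T)=[0,\infty)\times\{0\}$.

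Let $\alpha_n=0$ and $\mu=1$, and let $\lambda_n$ decrease to zero with $(1+\varepsilon)(1-\lambda_0)>1$. Choose $h>0$ so large that
$$(1+\varepsilon)\big((1-\lambda_0)\varepsilon h-1\big)\ge\varepsilon h.$$
For $F(u)=u-(1,h)$ we have $u^*=(1,0)$. Start from $u_0=(-h,h)$ and write $u_n=(x_n,y_n)$. Induction gives $y_n\ge h\lambda_n$, $(1+\varepsilon)x_n\le-\varepsilon y_n$, and
$$x_{n+1}=\lambda_n-(1-\lambda_n)\varepsilon y_n,\qquad y_{n+1}=h\lambda_n.$$
Hence $u_n\to(0,0)\ne u^*$.

## 4. Applications to Generalized Pseudoinverse

Let $A$ be a bounded linear operator on a real Hilbert space $H$, and suppose that the set $S_b$ of minimizers of $\|Ax-b\|^2$ on $H$ is nonempty. Let $\theta$ be a differentiable convex function with strongly monotone Lipschitzian gradient. Its minimizer on $S_b$ is the generalized pseudoinverse $\hat A_{H,\theta}(b)$ of [1, 2, 4].

In [2, Theorem 4.1] this point is computed by Algorithm (I) with the Landweber mapping. Consider instead the preconditioned mapping
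$$Tx=x-WA^*(Ax-b),\tag{17}$$
where $W$ is bounded, self-adjoint, positive and invertible, and $\|AWA^*\|<2$. Then $\mathrm{Fix}(T)=S_b$. The linear part of $T$ is
$$W^{1/2}SW^{-1/2},\qquad S=I-W^{1/2}A^*AW^{1/2}.$$
The operator $S$ is self-adjoint with spectrum in $(-1,1]$. Hence $T^nx$ converges for every $x$, although $T$ need not be nonexpansive.

**Theorem 4.1.** *Suppose that $W(\ker A)=\ker A$ and $W-I$ is compact. Let $\alpha_n\to0$, and let $\{\lambda_n\}$ satisfy (L1), (L2), (L3)′. Then Algorithm (I), with $T$ given by (17) and $F=\theta'$, converges in norm to $\hat A_{H,\theta}(b)$.*

*Proof.* The subspace $\ker A$ reduces the linear part of $T$, which is the identity there. On its orthogonal complement, $S$ has no unimodular eigenvalue, and $W^{1/2}-I=(W-I)(W^{1/2}+I)^{-1}$ is compact. By the proof of Corollary 3.1(iii), the complexified linear part satisfies $\omega\le1$. Theorem 3.1 and Remark 3.1 give convergence to the solution of $\mathrm{VI}(\theta',S_b)$, which is $\hat A_{H,\theta}(b)$. ∎

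Compactness of $W-I$ cannot be replaced by smallness of its norm, whatever the finite relaxation ratio.

**Theorem 4.2.** *For each $\varepsilon\in(0,1)$ there are a compact injective $A$ on a real Hilbert space, a preconditioner $W$ as above with $\|W-I\|=\varepsilon$, and a strongly convex quadratic $\theta$ with the following property. Let $b=0$. For every $a\ge0$ and every admissible $\mu$, there is $\{\lambda_n\}$ satisfying (L1)–(L4) such that Algorithm (I), with (17), $F=\theta'$ and $\alpha_n=a\lambda_n$, is unbounded for all $u_0$ in a dense $G_\delta$ set.*

*Proof.* Put $\delta=\varepsilon/2$ and
$$A_0=\begin{pmatrix}1&0\\0&\delta\end{pmatrix},\qquad W_0=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix},\qquad\Sigma=W_0A_0^2,\qquad z=\begin{pmatrix}\delta\\-1\end{pmatrix}.$$
Then $\langle\Sigma z,z\rangle=-2\delta^4<0$. Choose $s>0$ so small that $y=-\Sigma z-sz$ satisfies $\langle y,z\rangle>0$. The symmetric matrix
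$$Q=\frac{yy^{\mathsf T}}{\langle y,z\rangle}+I-\frac{zz^{\mathsf T}}{\|z\|^2}$$
is positive definite, and $(Q+\Sigma)z=-sz$.

On $H=\bigoplus_{k\ge2}\mathbb R^2$ define
$$A=\bigoplus_kk^{-1/2}A_0,\qquad W=\bigoplus_kW_0,\qquad\theta(x)=\frac12\sum_k\langle Qx_k,x_k\rangle.$$
Then $A$ is compact and injective, $\|W-I\|=\varepsilon$ and $\|AWA^*\|<1$. For $t=1/(\mu k)$, the $k$th block of (3) is
$$atI+(1-at)(I-Q/k)(I-\Sigma/k)=I-(Q+\Sigma)/k+O(k^{-2}).$$
It has an eigenvalue $1+(s+o(1))/k$. Hence $G(t)$ fails to be power-bounded for arbitrarily small $t$, and Lemma 2.5 completes the proof. ∎
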